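# The Sharp Nash Gap of Variational Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference solves a stochastic game only up to a bias caused by its entropy term. At temperature $\tau$, Zhao and Zhang bound the resulting Nash gap by $\tau T\log A$ for $T$ decisions among $A$ actions. They give a similar linear bound for the limit of their variational policy gradient (VPG) method in potential games. We replace both bounds by sharp ones. In general-sum games the worst-case gap is exactly $\tau W((A^T-1)/e)$, where $W$ is the Lambert function. In potential games the improvement is exponential. For every finite Markov potential game and all small $\tau$, a weighted form of VPG converges from almost every initialization to a policy with Nash gap $\Theta(e^{-\Delta/\tau})$, with an explicit $\Delta>0$. Rounding this policy gives an exact Nash equilibrium. No genericity assumption is needed. The weighted method equals VPG on all multi-agent games to which the original convergence argument applies.

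## CCS Concepts

• **Computing methodologies** → **Multi-agent planning**.

## Keywords

Variational Inference, Markov Potential Games, Nash Equilibrium, Entropy Regularization

## 1 Introduction

Control as inference treats rewards as log-likelihoods and computes a policy by maximizing an evidence lower bound (ELBO) [10]. The ELBO adds an entropy term to the return. This term supports exploration, but it also moves the solution away from that of the original control problem.

Zhao and Zhang [16] carry this framework over to general-sum stochastic games. Their Theorem 4.2 states that the variational solution is an approximate Nash equilibrium. Their Theorem 5.8 states the same for the limit of VPG in a Markov potential game. Both arguments bound the entropy by its maximum, so both errors are linear in the temperature.

For one agent, the true error is exponentially small [12]. Two obstacles arise with several agents. First, opponents can hold an agent at a nonuniform mixed policy, which forces an error of order $\tau$. Second, payoff ties create equilibria whose error decays only polynomially, even when rewards are shared. We show that in potential games all such equilibria are unstable, so learning almost never reaches them.

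We prove the following results, summarized in Table 1.

- We find the exact worst-case Nash gap of the variational solution for every horizon and number of actions (Theorem 4.2).
- We classify the stable low-temperature fixed points of weighted VPG in every finite Markov potential game. We determine their Nash gaps up to constant factors and recover exact equilibria by rounding (Theorem 5.8).
- We show that the weighting changes nothing where the argument of [16] applies. Elsewhere, unweighted VPG can fail to converge (Proposition 5.2).
- We show that exact recovery survives small errors in the opponent model (Corollary 5.9).

Table 1: Nash gaps with exact opponent models. Our bounds in the last three rows hold for small $\tau$ and almost every initialization.

| Setting | Bound in [16] | This paper |
|---|---|---|
| General-sum game | $\tau T\log A$ | $\tau W((A^T-1)/e)$, attained |
| VPG, $N\ge2$, regularized objectives have a potential | $\tau\log A/(1-\gamma)$ | $\Theta(e^{-\Delta/\tau})$ |
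| Weighted VPG, any Markov potential game | none | $\Theta(e^{-\Delta/\tau})$ |
| Either of the last two, after rounding | none | $0$ |

## 2 Related works

For a single agent, Lu et al. [11] bound the bias of one softmax decision by $\tau W((A-1)/e)$. Our Lemma 4.1 is their bound in entropy form, and Theorem 4.2 extends it to sequential decisions with random transitions. Müller and Cayci [12] prove exponential decay of the regularization error in Markov decision processes. They use the linear programming structure of the single-agent problem, which is not available in potential games.

For static potential games, Cen, Chen and Chi [3] prove finite-time bounds for entropy-regularized natural policy gradient, with bias $\tau\log A$. We adapt their ascent inequality. Zhang et al. [15] weight the entropy by a fixed state distribution, as we do, and prove global convergence under strong regularization. Unregularized methods for Markov potential games are analyzed in [2, 4, 9]. Those works bound iteration counts, whereas our subject is the bias of the regularized solution.

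The closest results on equilibrium selection are [7, 13]. Swenson and Poor [13] show that stable logit equilibria approach pure strict equilibria in regular potential games with two actions per player. An exponential rate follows easily at a strict equilibrium, but regularity excludes the ties that we must handle. Kleinberg, Piliouras and Tardos [7] use a zero-trace argument to show that unregularized multiplicative weights select weakly stable equilibria in congestion games. The first half of our Lemma 5.5 adapts that idea. To our knowledge, no exponential bias bound was known for all potential games, even with one state.

## 3 Preliminaries

### 3.1 Stochastic game

There are $N$ agents, a finite state space $\mathcal S$, action sets with $2\le|\mathcal A_i|\le A$, rewards $r^i(s,\boldsymbol a)$ and a transition kernel $P$. In Section 4 the game has $T$ decision times and no discounting, and rewards and policies may depend on time. In Section 5 the horizon is infinite, the discount is $\gamma\in(0,1)$, and policies are stationary.

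Write $V^i(s;\pi)$ for the return of agent $i$ under a Markov product policy $\pi$. The Nash gap is

$$\operatorname{Gap}(\pi)=\max_{i,s}\ \sup_{\sigma}\ \big[V^i(s;\sigma,\pi_{-i})-V^i(s;\pi)\big],$$

where the deviation $\sigma$ may depend on the history. Thus $\pi$ is an $\epsilon$-Nash equilibrium when $\operatorname{Gap}(\pi)\le\epsilon$.

### 3.2 Control as inference

Agent $i$ has optimality variables with $P(O^i_t=1\mid s,\boldsymbol a)\propto\exp(r^i(s,\boldsymbol a)/\tau)$. This is the model of [16] applied to the rewards $r^i/\tau$. With an exact opponent model, $\tau$ times the ELBO equals, up to a constant,

$$J^i_\tau(s;\pi)=V^i(s;\pi)+\tau\,\mathbb E\sum_t\gamma^tH(\pi_i(\cdot\mid s_t)).$$

Here $H$ is Shannon entropy, and $\gamma=1$ for a finite horizon. A *variational equilibrium* is a profile in which each $\pi_i$ maximizes $J^i_\tau(s;\cdot,\pi_{-i})$ for every $s$.

We fix three conventions for comparison with [16].

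- We read their $T$ as the number of decisions.
- We take the opponent model to be exact until Section 5.3, as their proof of Theorem 4.2 does.
- They sometimes give the policy a predicted opponent action as an extra argument. We use policies of the state alone, as in their definition of Nash equilibrium and their Equation (8). Action values are therefore averaged over the opponents before the softmax.

## 4 The Nash Gap: Theory

This section treats all general-sum games. For $M\ge2$, let $w(M)=W((M-1)/e)$ be the positive solution of $we^{w+1}=M-1$. Then $w(M)<\log M$, $w(2)\approx0.278$, and

$$w(M)=\log M-\log\log M-1+o(1).$$

**Lemma 4.1** ([11, Lemma 14]). *Every positive probability vector $q$ on $M$ points satisfies $H(q)+\log\max_jq_j\le w(M)$. Equality holds for $q\propto(e^{w(M)+1},1,\dots,1)$.*

*Proof.* Let $q_1$ be the largest entry, $x_j=\log(q_1/q_j)$ and $w=w(M)$. Since $(x-w)e^{-x}\le e^{-w-1}$, with equality at $x=w+1$,

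$$H(q)+\log q_1-w=q_1\Big[-w+\sum_{j\ge2}(x_j-w)e^{-x_j}\Big]\le0.\qquad\square$$

We apply the lemma once to whole action sequences, after fixing the randomness of the environment.

**Theorem 4.2.** *Every variational equilibrium satisfies $\operatorname{Gap}(\pi)\le\tau\,w(A^T)$. For all $A\ge2$ and $T\ge1$, this is optimal in two senses.*

*(a) For each $\tau$, some common-reward game attains equality.*

*(b) In one fixed two-player zero-sum game with rewards in $[-1,1]$, the variational equilibria satisfy $\operatorname{Gap}(\pi)/\tau\to w(A^T)$ as $\tau\to0$.*

*Proof.* Fix $i$ and $s_0$. Against $\pi_{-i}$, agent $i$ faces a Markov decision process with rewards $r_t$ and return $V$. Set $U_T=0$ and

$$Q_t(s,a)=r_t(s,a)+\mathbb E[U_{t+1}(s')\mid s,a],\qquad U_t(s)=\tau\log\sum_ae^{Q_t(s,a)/\tau}.$$

Let $p_t(a\mid s)=e^{(Q_t(s,a)-U_t(s))/\tau}$. Telescoping gives, for every policy $\sigma$,

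$$V(\sigma)=U_0(s_0)+\tau\,\mathbb E_\sigma\sum_{t<T}\log p_t(a_t\mid s_t).\tag{1}$$

The regularized return of $\sigma$ is therefore $U_0(s_0)-\tau\mathbb E_\sigma\sum_t\mathrm{KL}(\sigma_t\|p_t)$. Hence $\pi_i$ agrees with $p$ at every state it reaches, and $V(\pi_i)=V(p)$.

Write the transitions as $s_{t+1}=f_t(s_t,a_t,\omega_t)$ with independent noise variables $\omega_t$. Given $\omega$, the action sequence determines the states. Its conditional law under $p$ is $q_\omega(a_0,\dots,a_{T-1})=\prod_tp_t(a_t\mid s_t)$, a distribution on at most $A^T$ points. By (1) and Lemma 4.1,

$$V(\sigma)-V(p)\le\tau\,\mathbb E_\omega\big[\log\max q_\omega+H(q_\omega)\big]\le\tau\,w(A^T).$$

For (a), use two states, *on* and *off*. The game stays *on* while agent 1 plays action 1, and otherwise moves permanently to *off*. The only nonzero reward is $\tau(w(A^T)+1)$, paid at the last time if the state is *on* and agent 1 plays 1. Starting from *on*, the law of agent 1's action sequence is the extremal vector of Lemma 4.1. By (1), always playing 1 gains exactly $\tau w(A^T)$. The corresponding softmax policy $p^*$ has full support and does not depend on $\tau$.

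For (b), keep these transitions and set

$$r^1_t(s,a,b)=-r^2_t(s,a,b)=\mathbf 1\{a=b\}/p^*_t(a\mid s)-1.$$

Each stage matrix has value zero, and in its unique equilibrium both players use $p^*_t(\cdot\mid s)$. Variational equilibria exist by backward induction and Brouwer's theorem.

Suppose the regularized values at the reachable states of time $t+1$ are $o(1)$ as $\tau\to0$. Then the policies at reachable states of time $t$ form $o(1)$-equilibria of the stage matrices. They therefore converge to $p^*_t$, and their values are $o(1)$. By backward induction, the law of agent 1's action sequence converges to the extremal vector. Equation (1) now gives a gain of $\tau(w(A^T)-o(1))$. Scaling the rewards into $[-1,1]$ scales the temperature and the gap by the same factor. □

Theorem 4.2 improves $\tau T\log A$ by a term that is of lower order for large $T$, and nothing more is possible in general. Part (b) also shows that the exponential rate of [12] fails in zero-sum games.

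## 5 The Nash Gap: Realization

We now study the equilibria that learning reaches in potential games.

### 5.1 Weighted variational policy gradient

Let $\Pi$ be the polytope of stationary product policies.

**Definition 5.1** ([9]). A game is a *Markov potential game* (MPG) if there is a function $\Phi(s;\pi)$ such that any unilateral change of $\pi_i$ changes $V^i(s;\pi)$ and $\Phi(s;\pi)$ by the same amount, for all $i$ and $s$.

Draw $s_0$ uniformly. Put $\Phi(\pi)=\mathbb E\,\Phi(s_0;\pi)$ and $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$. Let $\nu$ be $d^\pi$ for the uniform policy. For a *block* $k=(i,s)$, write $\pi_k=\pi_i(\cdot\mid s)$ and $\nu_k=\nu(s)$. Define

$$\mathrm{Adv}_k(a;\pi)=\mathbb E\big[r^i+\gamma V^i(s';\pi)\mid s,\ a^i=a\big]-V^i(s;\pi),\qquad g_k(a;\pi)=\frac{d^\pi(s)}{\nu(s)}\mathrm{Adv}_k(a;\pi),$$

where the opponents follow $\pi_{-i}$. *Weighted VPG* updates all blocks simultaneously by

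$$\pi^{(n+1)}_k(a)\ \propto\ \pi^{(n)}_k(a)^{1-\eta\tau}\exp\big(\eta\,g_k(a;\pi^{(n)})\big).\tag{2}$$

Each agent needs only its own advantages and the state frequencies. VPG [16, Equation (4)] is the same update with $g_k$ replaced by the action value of $J^i_\tau$. We absorb their factor $1/(1-\gamma)$ into $\eta$.

The convergence argument of [16] requires a potential for the regularized objectives $J^i_\tau$. The next proposition shows what this requirement entails.

**Proposition 5.2.**

*(a) If $P$ does not depend on the actions, then (2) is exactly VPG, and its interior fixed points are the variational equilibria.*

*(b) If $N\ge2$ and the objectives $J^i_\tau$ have a potential for some $\tau>0$, then $P$ does not depend on the actions and the game is an MPG.*

*(c) There is a three-agent common-reward game in which, for all small $\tau$ and $\eta$, VPG fails to converge from almost every initialization.*

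Appendix A.1 contains the proof. "Almost every" always refers to Lebesgue measure on $\Pi$.

### 5.2 Nash gap of the limit

From now on the game is an arbitrary finite MPG, and fixed points are understood to be interior. Set

$$\mathcal H(\pi)=\sum_k\nu_kH(\pi_k),\qquad F_\tau=\Phi+\tau\mathcal H.$$

Derivatives are taken along the tangent space $\mathcal T=\{v:\sum_av_k(a)=0\text{ for all }k\}$. The fixed points of (2) are the critical points of $F_\tau$. Call a fixed point *stable* if $D^2F_\tau$ is negative semidefinite there.

**Definition 5.3.** A profile $z\in\Pi$ with supports $S_k$ is a *flat equilibrium* if:

- (F1) each $z_k$ is uniform on $S_k$;
- (F2) $g_k(a;z)=0$ for $a\in S_k$, and $g_k(a;z)<0$ for $a\notin S_k$;
- (F3) $D^2\Phi(z)[v,v']=0$ for all $v,v'\in\mathcal T$ that vanish outside the supports.

Its *margin* is $\Delta(z)=\min\{-g_k(a;z):k,\ a\notin S_k\}$, with $\min\emptyset=\infty$. The set of flat equilibria is denoted by $\mathcal Z$.

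By (F1), $\mathcal Z$ is finite. By (F2), its elements are exact Nash equilibria with positive margin.

The analysis has three steps. The first reduces the problem to stable fixed points.

**Proposition 5.4.** *There is $\eta_0\in(0,1/2]$, depending only on the game, such that for $0<\tau\le1$ and $0<\eta\le\eta_0$, iteration (2) converges to a fixed point from every interior initialization. For almost every initialization the limit is stable.*

See Appendix A.2. The second step locates the stable fixed points. Define the Fisher inner product and the weighted variance of the log-probabilities by

$$\langle v,v'\rangle_\pi=\sum_k\nu_k\sum_a\frac{v_k(a)v'_k(a)}{\pi_k(a)},\qquad \mathcal V(\pi)=\sum_k\nu_k\operatorname{Var}_{a\sim\pi_k}\big[\log\pi_k(a)\big].$$

**Lemma 5.5.** *There is $B>0$, depending only on the game, such that every stable fixed point satisfies*

$$0\le-D^2F_\tau(\pi)[v,v]\le B\tau\|v\|_\pi^2\qquad(v\in\mathcal T).\tag{3}$$

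*Along every $C^1$ curve $\tau\mapsto\pi(\tau)$ of stable fixed points,*

$$\mathcal V(\pi(\tau))\le B\tau\,\frac{d}{d\tau}\mathcal H(\pi(\tau)).\tag{4}$$

See Appendix A.3. For a single Gibbs distribution, (4) holds with equality and $B=1$, which is the classical formula for heat capacity. Stability lets a one-sided version survive the interaction between agents.

Since entropy is bounded, (4) forces $\mathcal V$ to vanish at the zero-temperature limit of the curve. Near that limit, $\mathcal V$ exceeds the remaining excess entropy by an unbounded factor. The excess entropy therefore decays faster than any power of $\tau$, which leads to the following statement.

**Proposition 5.6.** *For all small $\tau$, every stable fixed point is within $\ell_1$ distance $\tau^5$ of a flat equilibrium.*

See Appendix A.4. The third step is local.

**Proposition 5.7.** *Let $z\in\mathcal Z$. For all small $\tau$, exactly one fixed point $\pi^{z,\tau}$ lies within distance $\tau^5$ of $z$. It is stable, and its Nash gap is $\Theta(e^{-\Delta(z)/\tau})$. If $\eta\tau\le1/2$, the Jacobian of (2) there has spectral radius at most $1-\frac34\eta\tau$.*

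See Appendix A.5. Together, these steps give our main result.

**Theorem 5.8.** *For every finite MPG there are $\eta_0,\tau_0,c,C>0$ such that the following hold for $0<\eta\le\eta_0$.*

*(i) For every $\tau\in(0,1]$, weighted VPG converges from every interior initialization. If $P$ does not depend on the actions, the limit has Nash gap at most $\tau w(A)/(1-\gamma)$.*

*(ii) For $0<\tau\le\tau_0$, the map $z\mapsto\pi^{z,\tau}$ is a bijection from $\mathcal Z$ onto the stable fixed points, and*

$$c\,e^{-\Delta(z)/\tau}\le\operatorname{Gap}(\pi^{z,\tau})\le C\,e^{-\Delta(z)/\tau}.$$

*(iii) For $0<\tau\le\tau_0$ and almost every initialization, the limit is some $\pi^{z,\tau}$. The distance to it is $O((1-\eta\tau/2)^n)$, with a constant depending on the run.*

*(iv) In case (iii), let each agent play uniformly on the actions with $\pi^{(n)}_k(a)\ge1/(2A)$. For all large $n$, the resulting profile is the exact Nash equilibrium $z$.*

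The proof is completed in Appendix A.6. By Proposition 5.2, the theorem applies to VPG itself whenever $N\ge2$ and the regularized objectives have a potential. For a fixed game, accuracy $\epsilon$ thus needs only a temperature of order $1/\log(1/\epsilon)$. The bounds of [3, 16] require a temperature of order $\epsilon$.

**Example.** Take one state, two agents with actions $\{0,1\}$, and common reward $-\mathbf 1\{a^1=a^2=1\}$. This game has no strict equilibrium. In its two flat equilibria, one agent plays $0$ and the other is uniform. Almost every run therefore ends with gap $\Theta(e^{-1/(2\tau)})$.

A symmetric initialization behaves differently. It converges to the solution of $x=1/(1+e^{x/\tau})$, where $x$ is the probability of action 1. The gap is then $x^2/(1-\gamma)=\Theta(\tau^2\log^2(1/\tau))$. So the exceptional null set cannot be removed.

### 5.3 Inexact opponent modeling

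Now let agent $i$ evaluate $g_k$ at $(\pi_i,\rho^i)$, where $\rho^i$ is a product model of its opponents. The model may change arbitrarily between iterations, subject to $\mathrm{KL}(\rho^i(\cdot\mid s)\|\pi_{-i}(\cdot\mid s))\le\epsilon_\rho$ at every state.

**Corollary 5.9.** *Fix $\tau$, $\eta$ and an initialization as in Theorem 5.8(iii). There are $\bar\epsilon,C'>0$, depending on these choices, such that for $\epsilon_\rho\le\bar\epsilon$ the inexact iterates satisfy*

$$\limsup_n\operatorname{Gap}(\pi^{(n)})\le Ce^{-\Delta(z)/\tau}+C'\epsilon_\rho,$$

*with $C$ depending only on the game. Rounding still returns $z$ for all large $n$.*

This is also proved in Appendix A.6. The modeling error in [16] is of order $\sqrt{\epsilon_\rho}$. Here it is of order $\epsilon_\rho$ for small errors, and rounding removes it.

## 6 Conclusion

We determined the worst-case Nash gap of variational equilibria in general-sum stochastic games. In every finite Markov potential game, the fixed points that weighted VPG typically reaches have exponentially small gaps and round to exact equilibria.

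The exponent $\Delta(z)$ is explicit, but the threshold $\tau_0$ depends on the game and our proof does not estimate it. We also assume exact policy evaluation and do not bound the time needed to reach the neighborhood of the limit.

## A Proof

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $h$ is binary entropy. The positive constants $c,C$ may change between lines. They depend only on the game unless stated otherwise. We use three published results.

**(R1)** [1, Theorem 3.2]. Let $f$ be real analytic on $\mathbb R^d$ and let $\kappa>0$. Suppose a bounded sequence satisfies $f(\theta_{n+1})-f(\theta_n)\ge\kappa\|\nabla f(\theta_n)\|\,\|\theta_{n+1}-\theta_n\|$, and $\theta_{n+1}=\theta_n$ whenever $f(\theta_{n+1})=f(\theta_n)$. Then the sequence converges.

**(R2)** [8]. Let a $C^1$ map of $\mathbb R^d$ have an everywhere nonsingular Jacobian. The points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set.

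**(R3)** [14, 5]. Let $X\subset(0,1)\times\mathbb R^d$ be bounded and first-order definable from real constants, $+$, $\times$, $<$ and $\exp$. Suppose $X$ has points with arbitrarily small first coordinate. Then $X$ contains the graph of a $C^1$ curve on some $(0,\tau_1)$, and this curve has a limit at $0$. This is Wilkie's o-minimality theorem combined with definable choice and the $C^1$ monotonicity theorem.

### A.1 Proof of Proposition 5.2

(a) Here $d^\pi=\nu$. Both $g_k(a;\pi)$ and the regularized action value equal $\mathbb E_{a^{-i}}r^i(s,a,a^{-i})$ plus a term independent of $a$, so the updates agree. The fixed point equation says that each $\pi_k$ maximizes expected stage reward plus $\tau H(\pi_k)$. With action-independent transitions, this is equivalent to maximizing $J^i_\tau$ from every state.

(b) Let $\pi,\pi'$ be deterministic profiles that differ only for agent $j$, and take $i\ne j$. In both profiles, let agent $i$ move mass $t$ to a second action at a state $s'$. Call the results $\pi^t,\pi'^t$. The existence of a potential implies that

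$$(J^i_\tau-J^j_\tau)(s;\pi^t)-(J^i_\tau-J^j_\tau)(s;\pi'^t)$$

is constant in $t$. This expression is a smooth function of $t\in[0,1]$ plus

$$\tau\big[d_s^{\pi^t}(s')-d_s^{\pi'^t}(s')\big]h(t),$$

where $d^\pi_s$ is row $s$ of $(I-\gamma P^\pi)^{-1}$. Since $h(t)/t\to\infty$, the bracket vanishes at $t=0$.

As $s,s'$ are arbitrary, $P^\pi=P^{\pi'}$. Changing one agent at a time shows that $P$ does not depend on the actions. The entropy term of $J^i_\tau$ then depends only on $\pi_i$. Subtracting all these terms from the potential gives a potential for the $V^i$.

(c) Use actions $\pm1$, agent indices modulo 3, and $\gamma=9/10$. A state $s_0$ pays nothing and leads to the absorbing state $s_Y$, where $Y=\{i:a^i=a^{i+1}\}$. At $s_Y$ the common reward is $-|\{i\in Y:a^i=-1\}|$.

At a fixed point of VPG, agents in $Y$ play $-1$ at $s_Y$ with probability $q=1/(1+e^{1/\tau})$, and the others are uniform. Hence

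$$J^i_\tau(s_Y)=10\big[\tau\log2-q|Y|-\tau(\log2-h(q))\mathbf 1\{i\in Y\}\big].$$

Write $\pi_i(a\mid s_0)\propto e^{\theta_ia}$ and use $\mathbf 1\{j\in Y\}=(1+a^ja^{j+1})/2$. The remaining fixed point equations are

$$\theta_i=-\alpha\tanh\theta_{i+1}-\beta\tanh\theta_{i-1},\qquad \beta=\frac{9q}{2\tau},\quad\alpha=\beta+\frac92(\log2-h(q)).$$

As $\tau\to0$, we have $\beta\to0$ and $\alpha\to\frac92\log2>2$. In the limiting system, $\theta_1$ is fixed by the third iterate of a decreasing function, so $\theta=0$ is the only solution. The system's Jacobian there has determinant $1+\alpha^3\ne0$. Solutions are uniformly bounded, so compactness and the implicit function theorem show that $0$ is the only solution for small $\tau$.

The logits at absorbing states evolve autonomously. The Jacobian of VPG in logits is thus block triangular with diagonal blocks $I+O(\eta)$, and is everywhere nonsingular for small $\eta$. At the fixed point it has the eigenvalue $1-\eta\tau(1+\alpha\zeta+\beta\bar\zeta)$, where $\zeta$ is a primitive cube root of unity. Its real part exceeds one because $\alpha+\beta>2$.

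Logits remain bounded along every run, so a convergent run must converge to this fixed point. By (R2), such initializations form a null set. □

### A.2 Proof of Proposition 5.4

We first record identities that are also used later. Changing agents one at a time from a fixed profile writes $\Phi$ as a constant plus a signed sum of values. Thus $\Phi$, $d^\pi$ and $g$ are rational functions without poles on $\Pi$. Also $d^\pi(s)\ge1/|\mathcal S|$.

The performance difference lemma [6] expresses the gain from a deviation as the expected discounted sum of advantages along it. For $v\in\mathcal T$ supported in one block $k=(i,s)$, it gives

$$\Phi(\pi+tv)-\Phi(\pi)=t\,d^{\pi+tv}(s)\,\langle\mathrm{Adv}_k(\cdot;\pi),v_k\rangle.\tag{5}$$

Therefore $D\Phi(\pi)[v]=\sum_k\nu_k\langle g_k,v_k\rangle$ for all $v\in\mathcal T$. The lemma also gives $\max\mathrm{Adv}\le\operatorname{Gap}\le\max\mathrm{Adv}/(1-\gamma)$, so

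$$c\max_{k,a}g_k(a;\pi)\le\operatorname{Gap}(\pi)\le C\max_{k,a}g_k(a;\pi).\tag{6}$$

Define $L(\pi)_k=\operatorname{softmax}(g_k(\cdot;\pi)/\tau)$. Fixed points of (2), fixed points of $L$ and critical points of $F_\tau$ coincide. Differentiation gives

$$DL[v]_k(a)=\frac1\tau L_k(a)\sum_bL_k(b)\,D\big(g_k(a)-g_k(b)\big)[v].\tag{7}$$

At a fixed point, this implies $D^2\Phi[v,v']=\tau\langle DL[v],v'\rangle_\pi$. Thus $DL$ is self-adjoint for the Fisher inner product. Since $D^2\mathcal H=-\langle\cdot,\cdot\rangle_\pi$, stability means that all eigenvalues of $DL$ are at most one. The Jacobian of (2) at a fixed point is

$$(1-\eta\tau)I+\eta\tau\,DL.\tag{8}$$

Now use centered logits $\theta\in\mathcal T$. The update is $\Psi(\theta)=(1-\eta\tau)\theta+\eta G(\theta)$, where $G$ is the blockwise centered version of $g$. Both $G$ and $DG$ are bounded. For small $\eta_0$, every orbit is therefore bounded, and $D\Psi=I+O(\eta)$ is everywhere nonsingular.

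Let $\pi^+$ be the update of $\pi$. Following [3], put

$$\mathcal K=\sum_k\nu_k\big[\mathrm{KL}(\pi_k^+\|\pi_k)+\mathrm{KL}(\pi_k\|\pi_k^+)\big].$$

The update rule gives $DF_\tau(\pi)[\pi^+-\pi]=\mathcal K/\eta$, and Pinsker's inequality gives $\mathcal K\ge c\|\pi^+-\pi\|^2$. The first-order Taylor remainder of $\Phi$ is $O(\|\pi^+-\pi\|^2)$. That of $\mathcal H$ equals $-\sum_k\nu_k\mathrm{KL}(\pi_k^+\|\pi_k)$. Hence, for small $\eta_0$,

$$F_\tau(\pi^+)-F_\tau(\pi)\ge(1/\eta-C-\tau)\mathcal K\ge c\|\pi^+-\pi\|^2.$$

The function $f=F_\tau\circ\operatorname{softmax}$ is analytic on $\mathcal T$, and

$$\|\nabla f(\theta)\|\le C\|G(\theta)-\tau\theta\|=C\|\Psi(\theta)-\theta\|/\eta.$$

Softmax is bi-Lipschitz on bounded subsets of $\mathcal T$. So (R1) applies to each orbit, and the orbit converges to a fixed point. If that point is not stable, (8) has an eigenvalue greater than one. By (R2), this happens only for a null set of initializations. □

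### A.3 Proof of Lemma 5.5

Let $u_k(a)=-\pi_k(a)(\log\pi_k(a)+H(\pi_k))$. Then $u\in\mathcal T$, $D\mathcal H[v]=\langle u,v\rangle_\pi$, and $\|u\|_\pi^2=\mathcal V(\pi)\le C$. At a fixed point, it follows that

$$|D\Phi[v]|=\tau|\langle u,v\rangle_\pi|\le C\tau\|v\|_\pi.$$

Suppose $v$ is supported in one block $(i,s)$. Differentiating (5) twice and using $\|v\|\le C\|v\|_\pi$ gives

$$|D^2\Phi[v,v]|=2\,\big|D\log d^\pi(s)[v]\big|\,\big|D\Phi[v]\big|\le C\tau\|v\|_\pi^2.$$

Thus $\mathcal M=-D^2F_\tau$ satisfies $\mathcal M[v,v]\le C\tau\|v\|^2_\pi$ on each block. At a stable point, $\mathcal M$ is positive semidefinite. Splitting a general $v$ into its block components $v^{(k)}$ therefore gives

$$\mathcal M[v,v]\le N|\mathcal S|\sum_k\mathcal M[v^{(k)},v^{(k)}]\le B\tau\|v\|_\pi^2.$$

This proves (3).

Along the curve, differentiate $DF_\tau(\pi(\tau))[v]=0$ to obtain $\mathcal M[\dot\pi,v]=\langle u,v\rangle_\pi$. Taking $v=\dot\pi$ gives $\frac{d}{d\tau}\mathcal H=\mathcal M[\dot\pi,\dot\pi]\ge0$. Taking $v=u$ and applying Cauchy–Schwarz gives

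$$\mathcal V^2=\mathcal M[\dot\pi,u]^2\le\mathcal M[\dot\pi,\dot\pi]\,\mathcal M[u,u]\le\Big(\frac{d}{d\tau}\mathcal H\Big)B\tau\,\mathcal V.$$

These two facts imply (4). □

### A.4 Proof of Proposition 5.6

Let $X$ consist of the pairs $(\tau,\pi)$ such that $\tau\in(0,1)$, $\pi$ is a stable fixed point at temperature $\tau$, and $\|\pi-z\|>\tau^5$ for every $z\in\mathcal Z$. Since $\Phi$ and $g$ are rational and $\mathcal Z$ is finite, $X$ is definable as in (R3).

Suppose the proposition fails. Then $X$ contains a $C^1$ curve $\pi(\tau)$ with a limit $z\in\Pi$ as $\tau\to0$. Constants in this proof may depend on the curve. Put $y(\tau)=\mathcal H(\pi(\tau))-\mathcal H(z)$. By (4), $y$ is nondecreasing, and $y(0^+)=0$.

*Step 1: $z$ satisfies (F1).* The function $\mathcal V$ is continuous on $\Pi$. If $\mathcal V(z)>0$, then (4) gives $y'\ge c/\tau$ near zero, contradicting the boundedness of $y$. Hence $\mathcal V(z)=0$, so each $z_k$ is uniform on its support $S_k$.

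*Step 2: the curve approaches $z$ quickly.* Let $m=m(\pi)=\sum_k\sum_{a\notin S_k}\pi_k(a)$. For interior $\pi$ near $z$, we claim that

$$\mathcal V(\pi)\ge c\,m\log^2\frac1m,\qquad\mathcal V(\pi)\ge c\|\pi-z\|^2,\qquad\mathcal H(\pi)-\mathcal H(z)\le C\,m\log\frac1m,\tag{9}$$

where the expressions in $m$ are read as zero if $m=0$. Use the identity

$$\mathcal V(\pi)=\frac12\sum_k\nu_k\sum_{a,b}\pi_k(a)\pi_k(b)\log^2\frac{\pi_k(a)}{\pi_k(b)}.$$

Near $z$, every action inside a support has probability at least $1/(2A)$. The largest outside probability lies between $cm$ and $m$. Pairing it with an inside action of the same block proves the first bound.

Pairs of inside actions give $|\pi_k(a)-\pi_k(b)|\le C\sqrt{\mathcal V}$. Together with $m\le C\mathcal V$, this proves the second bound. The third follows from $H(\pi_k)\le\log|S_k|+h(m_k)+m_k\log A$, where $m_k$ is the outside mass of block $k$.

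If $z$ has full support, then $y\le0$ and so $y\equiv0$. Otherwise (4) and (9) give, for small $\tau$,

$$\tau y'\ge c\log(1/m)\,y\ge11\,y.$$

In both cases $y/\tau^{11}$ is nondecreasing near zero, so $y=O(\tau^{11})$. Integrating (4) yields

$$\int_\tau^{2\tau}\mathcal V(\pi(t))\,\frac{dt}{t}\le B\,y(2\tau)=O(\tau^{11}).$$

Hence there are $\tau_n\to0$ with $\mathcal V(\pi(\tau_n))=O(\tau_n^{11})$. By (9),

$$\|\pi(\tau_n)-z\|=o(\tau_n^5).\tag{10}$$

*Step 3: $z$ satisfies (F2) and (F3).* Since $g$ is Lipschitz, (10) and the fixed point equation give, at $\pi=\pi(\tau_n)$,

$$\log\frac{\pi_k(a)}{\pi_k(b)}=\frac{g_k(a;z)-g_k(b;z)}{\tau_n}+o(1).$$

If $a,b\in S_k$, the left side tends to zero, so $g_k(a;z)=g_k(b;z)$. If $a\in S_k$ and $b\notin S_k$, it tends to $+\infty$, so $g_k(a;z)>g_k(b;z)$. The mean of $g_k(\cdot;z)$ under $z_k$ is zero, and (F2) follows.

If $v\in\mathcal T$ vanishes outside the supports, then $\|v\|_{\pi(\tau)}$ stays bounded. By (3),

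$$D^2\Phi(\pi(\tau))[v,v]=D^2F_\tau(\pi(\tau))[v,v]+\tau\|v\|^2_{\pi(\tau)}=O(\tau).$$

Letting $\tau\to0$ and polarizing proves (F3). Thus $z\in\mathcal Z$, and (10) contradicts the definition of $X$. □

### A.5 Proof of Proposition 5.7

Fix $z\in\mathcal Z$ and put $\xi=e^{-\Delta(z)/\tau}$. Define $m(\pi)$ as in A.4, and let $v^{\rm out}$ be the part of $v$ outside the supports.

For $a,b\in S_k$, let $e_{k,a},e_{k,b}$ be the coordinate vectors and consider

$$\psi(\pi)=g_k(a;\pi)-g_k(b;\pi)=\nu_k^{-1}D\Phi(\pi)[e_{k,a}-e_{k,b}].$$

By (F2), $\psi(z)=0$. Every $v\in\mathcal T$ is within $2\|v^{\rm out}\|$ of a tangent vector that vanishes outside the supports. So (F3) and smoothness give

$$|D\psi(\pi)[v]|\le C\big(\|v^{\rm out}\|+\|\pi-z\|\,\|v\|\big).\tag{11}$$

Integrating from $z$ to $\pi$ gives $|\psi(\pi)|\le C(m(\pi)+\|\pi-z\|^2)$.

Since $g_k$ has mean zero under $\pi_k$,

$$\max g_k=\sum_b\pi_k(b)\big(\max g_k-g_k(b)\big).$$

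Near $z$, (F2) shows that the maximum is attained in $S_k$, and that the differences with $b\notin S_k$ lie in $[c,C]$. The other differences are of the form $\psi$. By (6), on a neighborhood of $z$ that does not depend on $\tau$,

$$c\,m(\pi)\le\operatorname{Gap}(\pi)\le C\big(m(\pi)+\|\pi-z\|^2\big).\tag{12}$$

Introduce the norm $|v|_\tau=\|v\|+\tau^{-2}\|v^{\rm out}\|$ and the compact convex set

$$\mathcal B=\{\pi\in\Pi:|\pi-z|_\tau\le\tau^2\}.$$

For small $\tau$, it contains all profiles within distance $\tau^5$ of $z$. On $\mathcal B$ we have $g(\pi)/\tau=g(z)/\tau+O(\tau)$, and therefore

$$c\,\xi\le m(L(\pi))\le C\,\xi.\tag{13}$$

Now estimate (7) on $\mathcal B$. A term with $a$ or $b$ outside $S_k$ is $O(\xi\|v\|/\tau)$ by (13). A term with both inside is $O(\tau|v|_\tau)$ by (11). Thus, for small $\tau$,

$$|DL[v]|_\tau\le C(\tau+\xi\tau^{-3})|v|_\tau\le\tfrac14|v|_\tau.$$

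By (F1) and (F2), also $|L(z)-z|_\tau\le C\xi\tau^{-2}\le\tau^2/2$. Hence $L$ is a contraction of $\mathcal B$ into itself. Its unique fixed point satisfies

$$\|\pi^{z,\tau}-z\|\le C\xi\tau^{-2}\le\tau^5.$$

Since $\xi^2\tau^{-4}\le C\xi$, (12) and (13) give $c\xi\le\operatorname{Gap}(\pi^{z,\tau})\le C\xi$.

At this fixed point the eigenvalues of $DL$ are real and lie in $[-\frac14,\frac14]$. The point is therefore stable, and (8) gives the bound on the spectral radius. □

### A.6 Proof of Theorem 5.8 and Corollary 5.9

Convergence in (i) is Proposition 5.4. At a fixed point, $g_k=\tau(\log\pi_k+H(\pi_k))$, so Lemma 4.1 gives $\max g_k\le\tau w(A)$. With action-independent transitions, $g=\mathrm{Adv}$, and the gap bound in (i) follows.

Since $\mathcal Z$ is finite, one $\tau_0\le1$ and one pair of constants serve for Propositions 5.6 and 5.7 at every $z$. Decrease $\tau_0$ so that $\tau_0^5<1/(2A)$ and the $\tau_0^5$-neighborhoods of distinct flat equilibria are disjoint. This proves (ii).

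Part (iii) follows from (ii), Proposition 5.4 and the spectral radius bound. Under $\pi^{z,\tau}$, probabilities inside the supports exceed $1/(2A)$, and those outside are smaller than $1/(2A)$. The same holds for all late iterates, which proves (iv).

For the corollary, Pinsker's inequality and the Lipschitz continuity of $g$ show that the inexact logits obey $\theta_{n+1}=\Psi(\theta_n)+O(\sqrt{\epsilon_\rho})$. Let $\theta^*$ be the logits of $\pi^{z,\tau}$. By Proposition 5.7, $\Psi$ is a contraction on a ball around $\theta^*$ in a suitable norm.

The exact orbit enters the concentric ball of half the radius after finitely many steps. For small $\epsilon_\rho$, the inexact orbit lies in the full ball at that step and remains there. Consequently

$$\limsup_n\|\theta_n-\theta^*\|\le C'\sqrt{\epsilon_\rho}.$$

After decreasing $\bar\epsilon$, every probability is eventually within a factor of two of its value under $\pi^{z,\tau}$. So, enlarging $C'$ if needed,

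$$\limsup_n m(\pi^{(n)})\le C\xi,\qquad\limsup_n\|\pi^{(n)}-z\|^2\le C\xi+C'\epsilon_\rho.$$

Inequality (12) gives the stated bound. For small $\bar\epsilon$, the strict inequalities used in (iv) persist, so rounding returns $z$. □
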